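# One-Step Drift: A Simpler Proof that V-MAX is PAC-MDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rao and Whiteson showed that *V-MAX*, a reinforcement-learning algorithm that tempers its optimism with experience, obeys the same sample complexity bound as *R-MAX*. Their proof, like the standard PAC-MDP analysis behind it, passes through several auxiliary MDPs, truncates the horizon, and estimates the chance of escaping from a set of known state-action pairs. This paper gives a proof that takes none of these steps. It follows a single number: the amount by which the agent overestimates its own return. Suitably clipped, this number is bounded, can drift down only when the agent stores a sample, and drifts up at every other timestep on which the agent is far from optimal. The only outside tools are the inequalities of Hoeffding and Ville. The proof yields the full theorem with explicit constants and removes two logarithmic factors from the bound.

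**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Reinforcement learning, Sample complexity, Martingales

## 1. INTRODUCTION

An agent that learns to control an unknown *Markov decision process* (MDP) must sometimes act badly in order to gather information. The *PAC-MDP* framework [6, 13] measures this cost by counting the timesteps on which the agent's policy is far from optimal.

*R-MAX* [1] keeps the count polynomial by assigning the largest possible value to every state-action pair with fewer than $m$ samples. *V-MAX*, due to Rao and Whiteson [11], uses each sample immediately and is optimistic only about the samples still missing. Their main theorem states that V-MAX nonetheless satisfies the bound known for R-MAX.

The algorithm is simple, but the proof is not. It needs two inductions, a chain of comparisons between MDPs, and several lemmas from earlier papers. The shortest alternative we know is to apply the generic theorem of Strehl, Li, and Littman [12, 13], which moves most of the same work into the proof of that theorem and the verification of its hypotheses. Later analyses of other algorithms [3, 17] work directly with Bellman errors, but still look many steps ahead and must then handle overlapping windows of time.

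This paper presents a proof that looks only one step ahead. It consists of two short lemmas and one subtraction of Bellman equations, and it mentions no MDP but the true one. The resulting bound is also slightly stronger than the original.

Section 2 states the theorem and reviews the existing arguments. Section 3 contains the complete proof. Section 4 compares it with earlier proofs and shows that the planning tolerance can be arbitrary, and Section 5 concludes.

## 2. BACKGROUND

Let $M=(S,A,R,T,\gamma)$ be a finite MDP with $0\le\gamma<1$. Taking action $a$ in state $s$ produces an *outcome*: a reward in $[0,R_{\max}]$ with mean $R(s,a)$, and a next state with distribution $T(s,a,\cdot)$. The two may be dependent. Let $V_{\max}=R_{\max}/(1-\gamma)$. The *Bellman backup* of a function $v:S\to\mathbb R$ is

$$Bv(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')\,v(s').$$

The optimal values satisfy $Q^*=BV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

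We write $s_t$, $a_t$, and $r_t$ for the state, action, and reward at timestep $t$, and $\mathbb E_t$ for expectation given the observed history up to and including $a_t$. The agent's policy $\mathcal A_t$ is the learning algorithm continued from this history, so its value is

$$W_t:=V_M^{\mathcal A_t}(s_t)=\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}.$$

Separating the first reward gives

$$W_t=R(s_t,a_t)+\gamma\,\mathbb E_tW_{t+1}.\tag{1}$$

*Definition 1.* Timestep $t$ is a *mistake* if $W_t<V^*(s_t)-\epsilon$. The *sample complexity* is the total number of mistakes [6].

V-MAX, described in Section 3.1, has two parameters: a sample size $m$ and a planning tolerance $\epsilon_1$. Theorem 1 of [11] asserts that, for $0<\epsilon<V_{\max}$ and $0<\delta<1$, there are choices

$$m=O\left(\frac{(|S|+\ln(|S||A|/\delta))R_{\max}^2}{\epsilon^2(1-\gamma)^4}\right),\qquad\epsilon_1=O(\epsilon)\tag{2}$$

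for which, with probability at least $1-\delta$, the number of mistakes is

$$O\left(\frac{|S||A|R_{\max}^3}{\epsilon^3(1-\gamma)^6}\left(|S|+\ln\frac{|S||A|}{\delta}\right)\ln\frac1\delta\,\ln\frac{R_{\max}}{\epsilon(1-\gamma)}\right).\tag{3}$$

As usual, the logarithmic factors are read as being at least a positive constant.

The standard route to such bounds goes back to Kearns and Singh [7] and Kakade [6], and was made generic in [12, 13]. It truncates returns after $H\approx(1-\gamma)^{-1}\ln(V_{\max}/\epsilon)$ steps and builds an MDP that agrees with $M$ on the well-sampled pairs. A *simulation lemma* compares this MDP with its empirical version, and an *induced inequality* compares it with $M$. Together with optimism, they show that a mistake carries a good chance of reaching a poorly sampled pair within $H$ steps. A coin-tossing argument over blocks of $H$ steps then counts the mistakes. Rao and Whiteson follow this route, obtaining optimism from a proof that V-MAX's values decrease monotonically.

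A second route bounds Bellman errors in place of model errors [3, 10, 17]. The closest to ours is that of Zhang, Zhou, and Ji [17], who start from the one-step recursion for the gap between an optimistic value and the value of its greedy policy. They unroll this recursion for $H$ steps, clip the Bellman errors, and relate expected visits to actual ones. We use the same kind of recursion, but clip the gap itself and never unroll it. Better polynomial rates are known for other algorithms [8, 14, 17], but those results do not cover V-MAX.

We use two classical inequalities.

- **Hoeffding [5].** The average of $m$ independent, identically distributed variables in $[0,b]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2/b^2}$.
- **Ville [15].** A non-negative martingale with mean 1 ever exceeds $c>0$ with probability at most $1/c$.

## 3. METHOD

Consider an agent walking down a deterministic, perfectly modelled corridor towards an untried action whose value it overestimates by $g$. When it is $k$ steps away, it overestimates its return by $\gamma^kg$. Each step therefore multiplies the overestimate by $1/\gamma$. Since the overestimate can never exceed $V_{\max}$, it cannot stay above $\epsilon$ for long unless the agent learns something.

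The proof applies this observation, in expectation, to an arbitrary MDP. Optimism ensures that every mistake comes with a large overestimate, and V-MAX learns something at most $m|S||A|$ times.

### 3.1 The V-MAX Update

V-MAX keeps a table $\tilde Q$, and we write $\tilde V(s)=\max_a\tilde Q(s,a)$. For a given pair $(s,a)$, let $(r^i,s^i)$ be the outcome of its $i$th visit and $n=n(s,a)\le m$ the number of outcomes stored. With the empirical model written out, the update in Equation 4 of [11] is

$$\tilde Q(s,a)\leftarrow\frac1m\left(\sum_{i=1}^{n}\big(r^i+\gamma\tilde V(s^i)\big)+(m-n)V_{\max}\right).\tag{4}$$

A *sweep* applies this update in place to every pair, in a fixed order. Pairs with $n=0$ keep the value $V_{\max}$, so it makes no difference that [11] skips them.

**Algorithm 1: V-MAX [11]**

```
set Q̃(s,a) ← Vmax and n(s,a) ← 0 for every pair (s,a)
for t = 1, 2, 3, ... do
    take an action a_t that maximises Q̃(s_t, ·)
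    if n(s_t,a_t) < m then
        store the outcome and increment n(s_t,a_t)
        repeat a sweep until it changes no entry by more than ε₁
```

Ties may be broken by any rule determined by the history. The inner loop terminates because a sweep is a $\gamma$-contraction in the maximum norm. Since $R_{\max}+\gamma V_{\max}=V_{\max}$, the table always stays in $[0,V_{\max}]$.

Let $\tilde Q_t$, $\tilde V_t$, and $n_t$ denote values at the start of timestep $t$. Call $t$ a *learning step* if $n_t(s_t,a_t)<m$. There are at most $m|S||A|$ learning steps, and the table changes on no other step.

### 3.2 Sample Complexity of V-MAX

Fix $0<\epsilon<V_{\max}$ and $0<\delta<1$, and choose

$$\eta=\frac{(1-\gamma)\epsilon}{4},\qquad m=\left\lceil\frac{V_{\max}^2}{2\eta^2}\ln\frac{2^{|S|+2}|S||A|}{\delta}\right\rceil,\qquad0<\epsilon_1\le\eta.\tag{5}$$

These choices satisfy (2). Section 4.2 shows that any larger $\epsilon_1$ works as well.

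The first lemma says that the table is nearly optimistic and, on fully sampled pairs, barely exceeds its true backup. The second says that a bounded process cannot drift up much more often than it drifts down. Theorem 1 combines them.

**LEMMA 1.** *With probability at least $1-\delta/2$, for all $t$ and all $(s,a)$:*

*(a) $\tilde Q_t(s,a)\ge Q^*(s,a)-\epsilon/4$;*

*(b) if $n_t(s,a)=m$, then $\tilde Q_t(s,a)\le B\tilde V_t(s,a)+2\eta$.*

PROOF. Draw an infinite sequence of independent outcomes $(r^i,s^i)$ for each pair in advance, and reveal the $i$th on that pair's $i$th visit. This does not alter the distribution of the run, and it defines

$$\hat Bv(s,a)=\frac1m\sum_{i=1}^m\big(r^i+\gamma v(s^i)\big)$$

whether or not $(s,a)$ is ever visited $m$ times. Consider the event that

$$|\hat Bv(s,a)-Bv(s,a)|\le\eta\quad\text{for all }(s,a)\text{ and all }v\in[0,V_{\max}]^S.\tag{6}$$

The difference is affine in $v$, so it suffices to check the $2^{|S|}$ corners of the cube. The summands lie in $[0,V_{\max}]$, so by Hoeffding's inequality and a union bound, (6) fails with probability at most

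$$2^{|S|}|S||A|\cdot2e^{-2m\eta^2/V_{\max}^2}\le\delta/2.$$

Assume that (6) holds. The right side of (4) is $\hat B\tilde V(s,a)$ with its last $m-n$ summands raised to $V_{\max}$.

For (a), the inequality $\tilde Q\ge Q^*-\epsilon/4$ is true initially. If it is true before an update, then $\tilde V\ge V^*-\epsilon/4$, so the value written is at least

$$\hat B\tilde V(s,a)\ge B\tilde V(s,a)-\eta\ge Q^*(s,a)-\gamma\epsilon/4-\eta=Q^*(s,a)-\epsilon/4.$$

For (b), the last sweep before $t$ set $\tilde Q_t(s,a)=\hat Bv(s,a)$, where $v$ was the value of $\tilde V$ at that moment. That sweep moved no entry by more than $\epsilon_1\le\eta$, so $v\le\tilde V_t+\eta$. Hence $\tilde Q_t(s,a)\le Bv(s,a)+\eta\le B\tilde V_t(s,a)+2\eta$. $\square$

**LEMMA 2.** *Let $X_t\in[0,1]$ be determined by the history at time $t$, with drift $d_t=\mathbb E_tX_{t+1}-X_t$. Fix $0<\theta\le1$. Let $N_+$ be the number of timesteps with $d_t\ge\theta$, and $N_-$ the number with $d_t<0$. With probability at least $1-\delta/2$,*

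$$N_+\le\frac2\theta\left(N_-+\log_2\frac4\delta\right).$$

PROOF. Let $Y_t=2-X_t\in[1,2]$. The products $Z_k=\prod_{t=1}^k(Y_{t+1}/\mathbb E_tY_{t+1})$ form a positive martingale with mean 1. By Ville's inequality, with probability at least $1-\delta/2$ we have $Z_k\le2/\delta$ for all $k$. Shifting the numerators by one place then gives

$$\prod_{t=1}^k\frac{Y_t}{\mathbb E_tY_{t+1}}=\frac{Y_1}{Y_{k+1}}Z_k\le\frac4\delta.$$

Every factor on the left is at least $1/2$. The $t$th factor equals $1+d_t/\mathbb E_tY_{t+1}$, so it is at least 1 if $d_t\ge0$, and at least $1+\theta/2\ge2^{\theta/2}$ if $d_t\ge\theta$. Take logarithms to base 2 and let $k\to\infty$. $\square$

**THEOREM 1.** *Run V-MAX on any finite MDP with the parameters in (5). With probability at least $1-\delta$, the number of timesteps with $V_M^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$ is at most*

$$\frac{9R_{\max}}{\epsilon(1-\gamma)^2}\left(m|S||A|+\log_2\frac4\delta\right)=O\left(\frac{|S||A|R_{\max}^3}{\epsilon^3(1-\gamma)^6}\left(|S|+\ln\frac{|S||A|}{\delta}\right)\right).$$

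*In particular, the bound (3) holds.*

PROOF. Define the agent's overestimate, less a margin, and its clipped and rescaled version:

$$G_t=\tilde V_t(s_t)-W_t-\epsilon/2,\qquad X_t=\max(G_t,0)/V_{\max}\in[0,1].$$

Apply Lemma 2 to $X_t$ with $\theta=\eta/V_{\max}$. With probability at least $1-\delta$, the conclusions of both lemmas hold. Fix such a run. (We only intersect the two events; $\mathbb E_t$ is not conditioned on either.)

Suppose $t$ is not a learning step. Then $\tilde V_{t+1}=\tilde V_t$ whatever the outcome. Since $a_t$ is greedy, Lemma 1(b) reads

$$\tilde V_t(s_t)\le R(s_t,a_t)+\gamma\,\mathbb E_t\tilde V_{t+1}(s_{t+1})+(1-\gamma)\epsilon/2.$$

Subtracting (1) gives $G_t\le\gamma\,\mathbb E_tG_{t+1}$. Because $X_{t+1}$ is at least both $0$ and $G_{t+1}/V_{\max}$, it follows that $X_t\le\gamma\,\mathbb E_tX_{t+1}$. Therefore

$$d_t\ge(1-\gamma)\,\mathbb E_tX_{t+1}\ge(1-\gamma)X_t\ge0.\tag{7}$$

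If $t$ is also a mistake, Lemma 1(a) gives

$$G_t\ge V^*(s_t)-W_t-3\epsilon/4>\epsilon/4,$$

and so $d_t\ge\theta$ by (7).

Thus only learning steps count towards $N_-$, and every mistake that is not a learning step counts towards $N_+$. The number of mistakes is therefore at most

$$m|S||A|+\frac2\theta\left(m|S||A|+\log_2\frac4\delta\right).$$

Finally, $2/\theta=8R_{\max}/(\epsilon(1-\gamma)^2)$ and $R_{\max}/(\epsilon(1-\gamma)^2)\ge1$, which gives the stated bound. $\square$

## 4. DISCUSSION

The proof is now complete. This section compares it with its predecessors and records some by-products.

### 4.1 Comparison with Earlier Proofs

The table lists what the proof in [11] uses, including the results it imports, and what takes its place here. All rows but the first also belong to the standard analysis of R-MAX [13].

| Earlier ingredient | Replacement |
|---|---|
| Monotonicity of the table, by strong induction | Termwise comparison of (4) with $\hat B$ |
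| Separate concentration for rewards and transitions | One application of Hoeffding's inequality |
| Known-state MDP and its empirical version | Not needed |
| Simulation lemma | One-line induction in Lemma 1(a) |
| Truncation at horizon $H$ | Not needed |
| Induced inequality and escape probabilities | Subtraction of (1) |
| Coin tossing over blocks of $H$ steps | Lemma 2 |

The two logarithmic factors saved are those that truncation and coin tossing contribute to (3).

Several ingredients are borrowed. Comparing the current table with a completed $m$-sample model is Rao and Whiteson's idea. They take that model from a future timestep at which every pair is fully sampled. Drawing outcomes in advance, a standard device for bandits [9], removes the need for such a timestep to exist. The union bound over corners is the argument behind the $L_1$ deviation bound of Weissman et al. [16], and the preservation of optimism under backups is standard (see, e.g., [12]).

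Lemma 2 is a drift argument in the tradition of Hajek [4], using the classical multiplicative Doob decomposition. Its nearest relative in reinforcement learning that we know of is the supermartingale bound on visit counts of Dann, Lattimore, and Brunskill [2]. What we believe is new is applying such a lemma directly to the clipped overestimate, which makes any multi-step analysis unnecessary.

The proof also covers two variations without change. First, $\mathcal A_t$ can be read as the stationary greedy policy for $\tilde Q_t$, with ties broken so that this policy changes only on learning steps. Equation (1) then still holds on all other steps, which are the only ones where we use it. Second, the right side of (4) can be replaced by $V_{\max}$ whenever $n<m$. This gives the same bound for R-MAX with the planning loop of Algorithm 1.

### 4.2 The Planning Tolerance

The theorem in [11] asks only for some $\epsilon_1=O(\epsilon)$, which (5) provides. Its proof, however, treats planning as exact and ends by choosing $\epsilon_1=\epsilon/4$, which can exceed $\eta$. That choice is also valid, because a single sample changes (4) so little that one sweep keeps up with it.

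**PROPOSITION 1.** *With $m$ as in (5) and any $\epsilon_1>0$, no update changes an entry by more than $\eta$. Consequently, Theorem 1 holds for every $\epsilon_1>0$.*

PROOF. Let $c=V_{\max}/(m(1-\gamma))$. We show by induction on updates that none changes an entry by more than $c$. For the base case, insert a sweep before the first timestep; it changes nothing.

Compare any later update with the previous update of the same pair. Between the two evaluations of (4), each entry has been written exactly once, so $\tilde V$ has moved by at most $c$. At most one outcome has been stored, which for fixed $\tilde V$ alters (4) by at most $V_{\max}/m$. The two values therefore differ by at most $\gamma c+V_{\max}/m=c$.

The logarithm in (5) is at least $\ln8>2$, so $m\ge V_{\max}^2/\eta^2$ and $c\le\eta\epsilon/(4V_{\max})\le\eta$. For every $\epsilon_1\ge\eta$, V-MAX thus performs exactly one sweep per learning step, and its run is the same as for $\epsilon_1=\eta$. $\square$

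## 5. FUTURE WORK AND CONCLUSIONS

The proof of Theorem 1 uses little that is specific to V-MAX: a bounded and nearly optimistic table, greedy actions, and a limit on the number of steps at which the table changes or the Bellman error is large. It may therefore shorten the analysis of other algorithms, such as MoR-MAX [14]. Another question is whether a version of Lemma 2 that accounts for variance can recover the sharper rates of [8, 17] just as directly.

For V-MAX, the guarantee of Rao and Whiteson follows from one concentration bound and a one-step drift inequality. It holds with two fewer logarithmic factors, for every planning tolerance, and with as little as one sweep of value iteration per stored sample.
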